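# Quantile Tracking in Smoothly Varying Data Streams Using $k$ Registers: The Exact Trade-off Between Memory and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incremental quantile estimators, such as the generalized exponentially weighted average (EWA) of Hammer, Yazidi and Rue, follow a quantile of a changing distribution while keeping only a few numbers. We determine how much accuracy this costs. Suppose that the distribution changes on a time scale of $T$ observations, with $\beta$ bounded derivatives, and that nothing is assumed about its shape. Among all estimators with $k$ real registers, exact arithmetic and unlimited counters, the smallest rank error that can be guaranteed with a fixed probability is of order
$$T^{-s/(2s+1)},\qquad s=\min\{\beta,\,2k-1\}.$$
The upper and lower bounds match without logarithmic factors. Thus $\lfloor\beta/2\rfloor+1$ registers are necessary and sufficient to reach the rate of unlimited memory, and no fixed number suffices for every $\beta$.

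The optimal estimator uses only comparisons and stores observations at geometrically increasing distances from the quantile. The memory lower bound already holds for monotone transformations of a uniform distribution that moves at a known constant speed.

## 1 Introduction

Many decisions depend on a current quantile of a data stream. Examples are alarms on network delays, risk limits, detection of concept drift and calibration of prediction sets. When the distribution changes, old observations become misleading and the quantile must be tracked.

One family of methods keeps a window of recent observations. A second family, the incremental estimators, keeps a few numbers and revises them after each observation. Hammer, Yazidi and Rue [8] noted that common incremental estimators use only the side of the estimate on which an observation falls. Their estimator QEWA also uses its value, through the update
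$$\widehat Q_{n+1}=(1-b_n)\widehat Q_n+b_nX_n. \tag{1}$$
The weight $b_n$ is computed from two further stored numbers, one on each side of the estimate. QEWA performed better than its competitors in experiments with periodic and switching streams. The theory in [8] covers stationary streams.

QEWA changes two things at once: it computes with the observed values, and it stores three numbers instead of one. This raises a basic question. How accurately can any estimator that stores $k$ numbers track a quantile, and which of the two changes matters?

We answer this question for smoothly varying streams of arbitrary shape. Arithmetic on the values never improves the rate, while the number of registers does. One register is rate-optimal for a stationary stream and for a drift with one derivative. Each further register lets the estimator exploit exactly two more derivatives.

Section 2 reviews earlier work. Section 3 gives the model and the theorem, and Section 4 the optimal algorithm. Section 5 lists open problems. The proofs are in Appendix A.

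## 2 Related Work

Most memory bounds for quantiles concern all the data received so far. For worst-case inputs, see the summaries of Greenwald and Khanna [6] and Karnin et al. [12], and the lower bound of Cormode and Veselý [5]. For $n$ items in random order, Guha and McGregor [7] obtain relative rank error $n^{-1/2}$, up to logarithms, with a constant number of words. These results do not address the current distribution of a drifting stream.

Incremental estimators go back to Robbins and Monro [18] and Tierney [20]. Later examples are $P^2$ [11], the Frugal estimators [15], DUMIQE [21] and QEWA [8]. Online tuning is studied in [9]. Belitser and Serra [3] bound the tracking error of such recursions under conditions which, for quantiles, concern the density. Khasminskii and Liptser [13] track a smooth regression function at the optimal rate by also tracking its derivatives. The exponent $\beta/(2\beta+1)$ is the classical nonparametric one [19].

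The closest distribution-free results are those of Han et al. [10] and Liang et al. [14]. They control the rank error when drift is measured in Kolmogorov distance. For a Lipschitz drift this gives $T^{-1/3}$ up to logarithms. Their methods adapt to an unknown amount of drift, which ours does not, but they keep growing windows of data and do not exploit higher smoothness. We know of no earlier result that relates the optimal quantile tracking rate to the number of stored values.

Several of our tools have precedents. Drawing candidates and discarding poor ones early is standard for bandits with infinitely many arms [4] or limited memory [2]. Hiding a large displacement in many small ones is the idea behind arguments of Mermin–Wagner type [17]. Reductions to comparisons through specially chosen inputs appear in [16], and the dimension count in Lemma 6 is a simple case of Abhyankar's inequality [1].

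## 3 Quantile Tracking Using $k$ Registers

Let $X_1,X_2,\dots$ be independent, and let $X_n$ have a continuous distribution function $F_n$. We call $F_n(x)$ the *rank* of $x$ at step $n$. Fix $q\in(0,1)$. The *rank error* of an estimate $\widehat Q_n$ is $|F_n(\widehat Q_n)-q|$.

**Streams.** Let $\beta$ and $T$ be positive integers and let $L\ge1$. A stream is *admissible* if $F_n=G_{n/T}$ for a family $(G_\tau)_{\tau\ge0}$ of continuous distribution functions with two properties.

* **(S1)** $|G_\tau(x)-G_\sigma(x)|\le L|\tau-\sigma|$ for all $x,\tau,\sigma$.
* **(S2)** For each $\sigma\ge0$ there is a function $\Gamma_\sigma$ on $[0,1/L]\times[q-1/L,q+1/L]$ such that
$$G_{\sigma+u}(x)=\Gamma_\sigma(u,G_\sigma(x))$$
whenever $(u,G_\sigma(x))$ lies in this rectangle. Its partial derivatives of orders $1,\dots,\beta$ are continuous and bounded by $L$ in absolute value.

Thus, near the quantile, the future rank of a number is a smooth function of its present rank and the elapsed time. The periodic normal and $\chi^2$ streams of [8], with period $T$, are admissible for every $\beta$ and a suitable $L$. A continuous strictly increasing transformation of an admissible stream is again admissible.

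**Trackers.** A *tracker with $k$ registers* keeps $k$ real numbers between observations, starting from constants. On receiving $X_n$, it runs a finite decision tree. Each internal node tests the sign of a polynomial in the registers and $X_n$. Each leaf overwrites the registers by rational functions of these $k+1$ numbers, and reports a rational function $\widehat Q_n$ of the new contents. Division by zero is not allowed.

The tree and its real coefficients may depend on $n$, on the problem parameters, on a random seed, and on the outcomes of all earlier tests. Clocks and counters are therefore free.

A *comparison tracker* is the special case that stores only observations, tests only how $X_n$ compares with them, and reports one of them.

For $\alpha\in(0,1)$, let $R_k(T)$ be the infimum of all $e$ for which some tracker with $k$ registers satisfies
$$P\big(|F_n(\widehat Q_n)-q|>e\big)\le\alpha$$
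for every admissible stream and every $n\in[T/2,T]$.

**Theorem 1.** *Let $q,\alpha\in(0,1)$, let $\beta$ and $k$ be positive integers, and let $L$ exceed a constant $L_0(q,\beta)$. Put $s=\min\{\beta,2k-1\}$. There are constants $c,C>0$, independent of $T$, such that for all large $T$*
$$c\,T^{-s/(2s+1)}\le R_k(T)\le C\,T^{-s/(2s+1)}.$$
*The upper bound is attained by a comparison tracker. For estimators with unrestricted memory, the corresponding rate is $T^{-\beta/(2\beta+1)}$.*

The proof is given in Appendix A. For sufficiently smooth streams the first rates are as follows.

| Registers $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Derivatives exploited | 1 | 3 | 5 | 7 |
| Optimal rank error | $T^{-1/3}$ | $T^{-3/7}$ | $T^{-5/11}$ | $T^{-7/15}$ |

*Remark 1:* The hierarchy is caused by the drift. From $N$ identically distributed observations, one register already gives rank error of order $N^{-1/2}$. This is Lemma 1 with $a=-\infty$.

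### 3.1 Connection to the EWA

QEWA is a tracker with three registers, since the weight in Eq. (1) is computed from them by arithmetic and a sign test. DUMIQE has one register and $P^2$ has five. By Theorem 1, no redesign of the weights within three registers can guarantee a rate better than $T^{-5/11}$, however smooth the drift. By Markov's inequality, the same lower bound holds for the root mean squared rank error.

The optimal tracker either keeps a register or overwrites it with $X_n$, which is Eq. (1) with $b_n\in\{0,1\}$. Intermediate weights can help for particular distributions, as the experiments in [8] show. They cannot improve the distribution-free rate.

## 4 Quantile Tracking Algorithm

We use only $\lfloor s/2\rfloor+1$ registers, so we may assume $s\in\{2k-2,2k-1\}$. Decreasing $T$ enlarges the set of admissible streams. At the cost of a constant factor, we may therefore assume
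$$T=r^{2s+1},\qquad \varepsilon=r^{-s},\qquad\text{so that}\quad T\varepsilon^2=r, \tag{2}$$
where $r$ is a large power of two. The algorithm has two constants, a small $\delta$ with $1/\delta$ a power of two, and a large $M$.

The idea is that nearby ranks are easy to compare. Measuring a gap of probability $D$ for $N$ steps gives variance about $D/N$. The quantile needs about $DT$ steps to cross this gap, so passing from one stored observation to the next costs variance about $1/T$, whatever $D$ is. The budget $\varepsilon^2=r/T$ pays for $r$ such hops. They last $rDT$ steps, which is long enough to recalibrate against an observation at distance $r^2D$.

Each register therefore multiplies the distance that can be bridged by $r^2$. The first register bridges $\varepsilon r$, and $k$ registers suffice when $\varepsilon r^{2k-1}\ge1$.

Time is divided into *epochs* of $T/r$ steps. The first begins after a uniformly random delay in $\{0,\dots,T/r-1\}$, and each starts with empty registers. In the epoch following step $n_0$, write $u_n=(n-n_0)/T$.

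**SEARCH$(a,g,D,\eta)$** runs on a block of $N$ steps. Here $a$ is a stored observation or $-\infty$, the $g_n$ are known numbers, and $0<\eta\le D\le1$. It uses one additional register to find $y$ with $F_n(y)-F_n(a)\approx g_n$. Put
$$\Lambda=\sqrt{N\eta^2/D},\qquad w_l=2^l\eta,\qquad N_l=\lceil\Lambda 2^{l/2}D/w_l^2\rceil,$$
and let $l_{\max}$ be the least $l\ge0$ with $w_l\ge D$. Repeat the following *attempt* until a candidate is returned or the block ends.

* Choose a side of $a$ by a fair coin. Among the next $N_c=\lceil1/(8D)\rceil$ observations, keep the one nearest to $a$ on that side. This is the candidate $y$. If there is none, end the attempt.
* For $l=l_{\max},\dots,1,0$, average $\mathbf 1\{X_n\le y\}-\mathbf 1\{X_n\le a\}-g_n$ over $N_l$ new steps. If the absolute value of the average exceeds $2w_l$, discard $y$ and end the attempt.
* If $y$ passes every test, return it.

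If $s=1$, run SEARCH$(-\infty,q,1,M\varepsilon)$ on the first fraction $\delta$ of each epoch and report the result for the rest of it. For $s\ge2$ we need three more procedures.

**LEARN** estimates the drift with one register, during the first fraction $\delta$ of the epoch. It uses $2s^2$ blocks of $\lfloor\delta T/(2s^2r)\rfloor$ steps. For $l=1,\dots,s$:

* Run SEARCH$(-\infty,\,q+100Ll/r,\,1,\,8L/r)$ on one block, obtaining $y_l$.
* Record the frequency of $X_n\le y_l$ in each of $s$ blocks, leaving one idle block between consecutive ones. Then discard $y_l$.
* Let $\pi_l$ be the polynomial of degree less than $s$ for which the block averages of $\pi_l(u_n)$ equal these frequencies.

Let $\widehat\Gamma(u,p)$ be the polynomial of degree less than $s$ in $p$ with $\widehat\Gamma(u,\pi_l(0))=\pi_l(u)$ for all $l$. The *guide curve* of a step $n^*$ is
$$z(n)=\widehat\Gamma(u_n,p^*),$$
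where $p^*\in[q-2L/r,q+2L/r]$ is chosen so that $z(n^*)=q$.

An *anchor* is a stored observation $a$ together with a forecast $f_a(n)$ of its rank. The point $-\infty$, with forecast $0$, is an anchor that needs no register. Define
$$D_j=\delta^2\varepsilon r^{2j-1},\quad \bar D_j=12LD_j\quad(1\le j<k),\qquad D_k=\bar D_k=1.$$

**MOVE$_j(a)$** creates a new anchor during a given block. Let $z$ be the guide curve of the last step of the block.

* On the first half, run SEARCH$(a,\,z-f_a,\,\bar D_j,\,D_1)$, obtaining $y$.
* On the second half, compute the average $o$ of $\mathbf 1\{X_n\le y\}-\mathbf 1\{X_n\le a\}+f_a(n)-z(n)$. Set $f_y=z+o$.

**TRACK$_j(a)$** divides its time into *rounds* of $W_jT$ steps, where $W_1=\varepsilon$ and $W_j=\delta D_j/r$ for $j\ge2$. Observations acquired in a round are discarded at its end.

* If $j=1$, run SEARCH$(a,\,z-f_a,\,\bar D_1,\,M\varepsilon)$ on the first fraction $\delta$ of the round, where $z$ is the guide curve of the round's first step. Report the result for the rest of the round.
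* If $j\ge2$, run MOVE$_j(a)$ on the first fraction $\delta$ of the round, obtaining an anchor $y$. Divide the rest into *hops* of $D_{j-1}T$ steps. In each hop:
  * Run MOVE$_{j-1}(y)$ on the first fraction $\delta$, and replace $y$ by the new anchor.
  * Run TRACK$_{j-1}(y)$ on the rest.

Each epoch consists of LEARN followed by TRACK$_k(-\infty)$. If a search returns nothing or a quantity is undefined, the current round is abandoned (the epoch, in the case of LEARN). At steps for which no report is specified, the report is arbitrary.

For large $r$, the ratio $W_j/D_{j-1}$ is a power of two in $[1/\delta,\,r/\delta]$, and the divisions into rounds and hops are exact. By induction, TRACK$_j$ uses $j$ registers in addition to its anchor. The whole algorithm is therefore a comparison tracker with $k$ registers.

*Remark 2:* Forecasts and guide curves are functions of comparison counts. The number of auxiliary quantities kept at any time is bounded in terms of $s$ alone.

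## 5 Closing Remarks

For distribution-free tracking, the number of stored values determines how much smoothness an estimator can use: $k$ registers are worth $2k-1$ derivatives.

Our upper bound holds with a prescribed probability at each step, and the algorithm spends a small fraction of its time recalibrating. We do not claim the same upper bound for the mean squared error or for the largest error over time. The exact trade-offs for those criteria remain open. So do adaptation to unknown $T$ and $\beta$, and the sharing of registers between several quantiles. We have not optimized the constants or evaluated the algorithm experimentally.

## References

1. S. Abhyankar. On the valuations centered in a local domain. *Amer. J. Math.* 78, 1956.
2. S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. *STOC*, 2020.
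3. E. Belitser and P. Serra. Online tracking of a predictable drifting parameter of a time series. arXiv:1306.0325.
4. A. Carpentier and M. Valko. Simple regret for infinitely many armed bandits. *ICML*, 2015.
5. G. Cormode and P. Veselý. A tight lower bound for comparison-based quantile summaries. arXiv:1905.03838.
6. M. Greenwald and S. Khanna. Space-efficient online computation of quantile summaries. *SIGMOD*, 2001.
7. S. Guha and A. McGregor. Stream order and order statistics: quantile estimation in random-order streams. *SIAM J. Comput.* 38, 2009.
8. H. L. Hammer, A. Yazidi and H. Rue. Quantile tracking in dynamically varying data streams using a generalized exponentially weighted average of observations. arXiv:1901.04681.
9. H. L. Hammer, A. Yazidi, M. A. Riegler and H. Rue. Efficient quantile tracking using an oracle. arXiv:2004.12588.
10. E. Han, C. Huang and K. Wang. Distribution-free predictive inference under unknown temporal drift. arXiv:2406.06516.
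11. R. Jain and I. Chlamtac. The $P^2$ algorithm for dynamic calculation of quantiles and histograms without storing observations. *Comm. ACM* 28, 1985.
12. Z. Karnin, K. Lang and E. Liberty. Optimal quantile approximation in streams. arXiv:1603.05346.
13. R. Khasminskii and R. Liptser. On-line estimation of a smooth regression function. *Theory Probab. Appl.* 47, 2002.
14. J. Liang, Z. Ren and Y. Chen. Optimal training-conditional regret for online conformal prediction. arXiv:2602.16537.
15. Q. Ma, S. Muthukrishnan and M. Sandler. Frugal streaming for estimating quantiles: one (or two) memory suffices. arXiv:1407.1121.
16. S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 1985.
17. C.-E. Pfister. On the symmetry of the Gibbs states in two dimensional lattice systems. *Comm. Math. Phys.* 79, 1981.
18. H. Robbins and S. Monro. A stochastic approximation method. *Ann. Math. Statist.* 22, 1951.
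19. C. J. Stone. Optimal rates of convergence for nonparametric estimators. *Ann. Statist.* 8, 1980.
20. L. Tierney. A space-efficient recursive procedure for estimating a quantile of an unknown distribution. *SIAM J. Sci. Statist. Comput.* 4, 1983.
21. A. Yazidi and H. L. Hammer. Multiplicative update methods for incremental quantile estimation. *IEEE Trans. Cybern.* 49(3), 746–756.

## Appendix A. Proof of Theorem 1

Sections A.1 and A.2 analyze the algorithm. Section A.3 proves the lower bound for comparison trackers, Section A.4 extends it to all trackers, and Section A.5 treats unrestricted memory.

### A.1 The search

**Lemma 1.** *Let $\Delta$ be a continuous nondecreasing function that takes the values $-\eta$ and $\eta$. Suppose that, for all $x$ and all steps $n$ of the block,*
$$|g_n|\le D,\qquad |F_n(x)-F_n(a)-g_n-\Delta(x)|\le\frac{|\Delta(x)|}4+\frac\eta8. \tag{3}$$
*Then, with probability at least $1-C_0/\Lambda$, SEARCH returns a point $y$ with $|\Delta(y)|\le6\eta$. Here $C_0$ is an absolute constant.*

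In this case we say that the search *succeeds*.

*Proof.* We may assume $\Lambda\ge110$. Let the search continue indefinitely by freezing $F_n$ and $g_n$ after the block. Estimates for an attempt are conditional on the past at its start, and $C$ denotes absolute constants.

We first consider the candidate. For $w\ge\eta$, Eq. (3) shows that the interval $\{|\Delta|\le w\}$ has probability at most $3w$ at each step. Hence
$$P(|\Delta(y)|\le w)\le3N_cw\le6w/D. \tag{4}$$
The interval $\{|\Delta|\le\eta\}$ has probability at least $\eta$, and each of its points $x$ satisfies $|F_n(x)-F_n(a)|\le3D$. An observation in this interval becomes the candidate if the coin selects its side and none of the other $N_c-1$ observations separates it from $a$. Therefore
$$P(|\Delta(y)|\le\eta)\ge\tfrac12N_c\,\eta\,\big(1-3D(N_c-1)\big)\ge\frac{\eta}{32D}.$$

Next consider the tests, and write $\Delta=\Delta(y)$. By Eq. (3), each summand has mean within $|\Delta|/4+\eta/8$ of $\Delta$. Its variance is at most $|F_n(y)-F_n(a)|\le2(D+|\Delta|)$.

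If $|\Delta|\le\eta$, failing test $l$ requires a deviation of at least $w_l/2$. By Chebyshev's inequality this has probability at most $16\cdot2^{-l/2}/\Lambda$. These bounds sum to at most $1/2$. So each attempt returns a candidate with probability at least $\eta/(64D)$, and the expected number of attempts is at most $64D/\eta$.

If $|\Delta|>6w_l$, passing test $l$ requires a deviation of at least $|\Delta|/3$. This has probability at most $18(D+|\Delta|)/(N_l\Delta^2)$. By Eq. (4), candidates with $w<|\Delta|\le2w$ contribute at most
$$\min\{1,12w/D\}\,\frac{18(D+2w)}{N_lw^2}\le\frac{C}{N_lw}.$$
Summing over $w=6w_l,12w_l,24w_l,\dots$ gives
$$P(|\Delta|>6w_l\text{ and test }l\text{ is passed})\le\frac{Cw_l}{\Lambda D}. \tag{5}$$

By Eqs. (4) and (5) for test $l+1$, test $l$ is run with probability at most $Cw_l/D$. For $l=l_{\max}$ this bound is trivial. The expected length of an attempt is therefore at most
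$$N_c+\sum_l\frac{Cw_l}{D}N_l\le\frac{C\Lambda}{\eta}.$$
The expected length of the search is then at most $C\Lambda D/\eta^2=CN/\Lambda$, so it exceeds $N$ with probability at most $C/\Lambda$. Finally, Eq. (5) with $l=0$, multiplied by the expected number of attempts, shows that a point with $|\Delta|>6\eta$ is returned with probability at most $C/\Lambda$. ∎

### A.2 The upper bound

Fix the epoch following step $n_0$. Put $p(x)=F_{n_0}(x)$ and $\Gamma=\Gamma_{n_0/T}$. Then $\Gamma(0,p)=p$, and by (S1)
$$|F_n(x)-p(x)|\le L/r \tag{6}$$
throughout the epoch. Below, $r$ is large and all asymptotic bounds are uniform over admissible streams. Their constants may depend on $q,s,L$ and $\delta$. Assume first that $s\ge2$.

**Lemma 2.** *There is a constant $K$ such that, with probability at least $1-\delta-o(1)$,*
$$|\widehat\Gamma-\Gamma|\le K\varepsilon,\qquad|\partial_u\widehat\Gamma-\partial_u\Gamma|\le K\varepsilon r \tag{7}$$
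*on $\mathcal B=[0,1/r]\times[q-200Ls/r,\,q+200Ls/r]$.*

*Proof.* By Eq. (6), the $l$-th search of LEARN satisfies Eq. (3) with $\Delta(x)=p(x)-q-100Ll/r$. Its $\Lambda$ is of order $r^{s-1}$, so all $s$ searches succeed with probability $1-o(1)$. The numbers $p_l=p(y_l)$ are then within $48L/r$ of their targets and at least $4L/r$ apart.

Each recorded frequency has conditional variance $O(r/T)=O(\varepsilon^2)$. With probability at least $1-\delta$, all of them are within $O(\varepsilon)$ of their conditional means. These means are the block averages of $\Gamma(u_n,p_l)$.

Let $\Pi$ be the Taylor polynomial of $\Gamma$ at $(0,q)$ of total degree $s-1$. On $\mathcal B$,
$$\Gamma-\Pi=O(\varepsilon),\qquad\partial_u(\Gamma-\Pi)=O(\varepsilon r),\qquad \Pi(0,p)=p.$$
A block average of a polynomial is its value at some point in the span of the block. The idle blocks separate these points by a constant multiple of $1/r$. Hence $\pi_l$ is well defined, and Lagrange interpolation gives $\pi_l-\Pi(\cdot,p_l)=O(\varepsilon)$ on $[0,1/r]$.

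In particular $\pi_l(0)=p_l+O(\varepsilon)$. So the nodes $\pi_l(0)$ are at least $3L/r$ apart, and $\pi_l(u)-\Pi(u,\pi_l(0))=O(\varepsilon)$. Interpolation in $p$ now gives $\widehat\Gamma-\Pi=O(\varepsilon)$ on $\mathcal B$. This difference is a polynomial of bounded degree. Rescaling $\mathcal B$ to a unit square shows that its $u$-derivative is $O(\varepsilon r)$. ∎

Assume from now on that Eq. (7) holds. Guide curves exist by the intermediate value theorem, since $|\Gamma(u,p)-p|\le L/r$ and $K\varepsilon<L/r$. Let $z$ be the guide curve of $n^*$ and put $\Delta(x)=p(x)-p^*$. Within the epoch the following hold.

* **(G1)** $|z(n)-q|\le2L|n-n^*|/T$.
* **(G2)** $|F_n(x)-z(n)-\Delta(x)|\le|\Delta(x)|/4+K\varepsilon$ for all $x$.
* **(G3)** If $|\Delta(x)|\le6\varepsilon r$, then $F_n(x)-z(n)$ changes by at most $K'\varepsilon r/T$ per step, where $K'=K+6L$.

Property (G1) follows from $|\partial_u\widehat\Gamma|\le2L$. If $|\Delta(x)|\ge8L/r$, then (G2) follows from Eqs. (6) and (7). Otherwise $(u_n,p(x))\in\mathcal B$, and $|\partial_u\partial_p\Gamma|\le L$ gives
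$$|\Gamma(u_n,p(x))-\Gamma(u_n,p^*)-\Delta(x)|\le L|\Delta(x)|/r,$$
which again implies (G2). The same derivative bound and Eq. (7) give (G3).

Write $e_a(n)=F_n(a)-f_a(n)$. Call an anchor *$(j,A)$-good* at step $n$ if
$$|e_a(n)|\le A\varepsilon\qquad\text{and}\qquad|f_a(n)-q|\le10LD_j.$$
The anchor $-\infty$ is $(k,0)$-good. Properties (G1) and (G2) give one more fact.

* **(G4)** Suppose that $a$ is $(j,A)$-good on a block whose steps are within $D_jT$ of $n^*$, with $a=-\infty$ if $j=k$. If $8(K+A)\varepsilon\le\eta\le\bar D_j$, then SEARCH$(a,z-f_a,\bar D_j,\eta)$ satisfies the assumptions of Lemma 1.

**Lemma 3.** *Let $2\le j\le k$. For each $A$ there is $A'$ with the following property. Suppose that the anchor $a$ is $(j,A)$-good throughout a round of TRACK$_j(a)$. Then, with conditional probability at least $1-\delta-o(1)$, each anchor passed to TRACK$_{j-1}$ in this round is $(j-1,A')$-good for the rest of its hop.*

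*Proof.* Number the moves made directly by this round $0,1,\dots,H$, where $H\le r/\delta$. Let $y_i$ be the anchor created by move $i$, and let $y_{-1}=a$. Let $J_i$ be the second half of move $i$, and let $\xi_i$ be the average over $J_i$ of
$$\mathbf 1\{X_n\le y_i\}-\mathbf 1\{X_n\le y_{i-1}\}-F_n(y_i)+F_n(y_{i-1}).$$
The definition of the forecast gives the identity
$$\operatorname{avg}_{J_i}e_{y_i}=\operatorname{avg}_{J_i}e_{y_{i-1}}-\xi_i. \tag{8}$$

Let $U_i$ run from the start of move $i$ to the end of move $i+1$, or to the end of the round if $i=H$. Each step lies in at most two of these intervals, so their total length is at most $2T/r$. As long as the searches succeed, (G3) shows that the oscillations of the $e_{y_i}$ on the $U_i$ sum to at most $2K'\varepsilon$. Iterating Eq. (8) gives
$$|e_{y_i}(n)|\le(A+2K')\varepsilon+|\xi_0+\dots+\xi_i|,\qquad n\in U_i. \tag{9}$$

Let $B$ be a constant chosen below, and put $A'=A+2K'+B$. Stop when a search of one of these moves fails, or when $|\xi_0+\dots+\xi_i|>B\varepsilon$. Before stopping, Eq. (9) gives $|e_{y_i}|\le A'\varepsilon$ on $U_i$. By (G2), the offset $o$ of $y_i$ then satisfies
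$$|o|\le\tfrac{15}2D_1+(K+A')\varepsilon\le8D_1.$$
At most $D_{j-1}T$ steps of $U_i$ follow move $i$. By (G1), $y_i$ is $(j-1,A')$-good on these steps. Thus (G4) applies to the next search, since $D_1/\varepsilon\to\infty$.

It remains to bound the probability of stopping. By Eq. (2), the search of move $0$ has $\Lambda^2$ of order $(T/r)(\varepsilon r)^2=r^2$. The other searches have $\Lambda^2$ of order $T(\varepsilon r)^2=r^3$. A failed search therefore causes the stop with probability $O(r^{-1}+Hr^{-3/2})=o(1)$.

Set $\xi_i=0$ after stopping. The $\xi_i$ are then martingale differences. After a successful search with parameter $D$, Eq. (3) gives $|F_n(y_i)-F_n(y_{i-1})|\le9D$ on the first half of the move. The same bound holds on $J_i$, because the conditions of (G4) hold on the whole move. Consequently
$$E\xi_0^2=O(r/T),\qquad E\xi_i^2=O(1/T)\quad(i\ge1),$$
with constants independent of $B$. The sum of these is $O(\varepsilon^2)$. By Doob's maximal inequality, a partial sum exceeds $B\varepsilon$ in absolute value with probability at most $\delta$, if $B$ is large enough. ∎

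*Proof of the upper bound.* Fix $n\ge T/r$. Its position in its epoch is uniform and independent of the data. The fraction of positions at which no report is scheduled is at most $\delta+2(k-1)\delta+\delta=2k\delta$. Condition on any other position. Then $n$ lies in one round at each level $k,k-1,\dots,1$.

Apply Lemma 2, and then Lemma 3 for $j=k,\dots,2$. Whether an anchor is good on a round is determined before that round starts, so the lemmas can be applied successively. With probability at least $1-k\delta-o(1)$, the anchor of the level-one round is $(1,A_1)$-good, for a constant $A_1$ independent of $M$.

Take $M\ge8(K+A_1)$. By (G4), Lemma 1 applies to the search of this round, with $\Lambda^2=M^2/(12L\delta)$. For large $M$ it succeeds with probability at least $1-\delta$. In that case (G1) and (G2) give
$$|F_n(\widehat Q_n)-q|\le(8M+K+2L)\varepsilon.$$
The total probability of failure is at most $(3k+1)\delta+o(1)$, which is below $\alpha$ for small $\delta$.

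If $s=1$, then $\varepsilon=1/r$. For $M\ge8L$, Eq. (6) gives Eq. (3) with $\Delta(x)=p(x)-q$, and $\Lambda=M\sqrt\delta$. The rank error is at most $(6M+L)\varepsilon$ except with probability $\delta+C_0/(M\sqrt\delta)$. This is below $\alpha$ for small $\delta$ and large $M$. ∎

### A.3 The lower bound for comparison trackers

From here on $k$ is arbitrary, and we redefine
$$\varepsilon=c\,T^{-(2k-1)/(4k-1)}.$$
Let $Y_n$ be uniform on $[n/T,\,1+n/T]$, with quantile $Q_n=q+n/T$. Put $\kappa=\min\{q,1-q\}/2$. This stream is admissible for every $\beta$ when $L\ge1/\kappa$, with $\Gamma_\sigma(u,p)=p-u$.

Fix a deterministic comparison tracker with $k$ registers, and allow it to decline to report. Step $n$ is a *hit* if it reports an observation within $\varepsilon$ of $Q_n$. Fix an integer $m\ge8$ and put $\theta_*=(3m)^m\varepsilon$.

The next lemma says that hits are unlikely if the stored observations can be displaced without the tracker noticing.

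**Lemma 4.** *Let $\varphi_1,\dots,\varphi_T$ be continuous piecewise linear functions with values in $[0,1]$. Suppose that $\varphi_n$ is determined by $Y_1,\dots,Y_{n-1}$, vanishes outside the support of $Y_n$, and agrees with $\varphi_{n-1}$ at every observation stored after step $n-1$. Suppose also that, almost surely,*
$$\theta_*|\varphi_n'|\le\tfrac12,\qquad\theta_*^2\sum_n\int(\varphi_n')^2\le m^{-2}. \tag{10}$$
*Then, for each $n\le T$, the event $E=\{n\text{ is a hit and }\varphi_n(\widehat Q_n)\ge1/m\}$ has probability at most $2/m$.*

*Proof.* For $0<\theta\le\theta_*$, put $Y_n'=Y_n+\theta\varphi_n(Y_n)$. The map $y\mapsto y+\theta\varphi_n(y)$ is an increasing bijection of the support of $Y_n$. By induction, the tracker sees the same comparison outcomes on $Y'$ as on $Y$, and after step $n$ each stored $y$ is replaced by $y+\theta\varphi_n(y)$. On $E$, its report on $Y'$ therefore lies in
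$$I_\theta=Q_n+[\theta/m-\varepsilon,\ \theta+\varepsilon].$$

The pasts of $Y$ and $Y'$ determine each other. By the chain rule, the Kullback–Leibler divergence of the law of $Y'$ from that of $Y$ is
$$\sum_nE\int-\log(1+\theta\varphi_n')\le\theta^2\sum_nE\int(\varphi_n')^2\le m^{-2}.$$
Here we used $\int\varphi_n'=0$ and $-\log(1+t)\le-t+t^2$ for $|t|\le1/2$. Pinsker's inequality gives $P(\widehat Q_n\in I_\theta)\ge P(E)-1/m$.

The intervals $I_\theta$ for $\theta=(3m)^j\varepsilon$, $j=1,\dots,m$, are disjoint. Summing over them gives $1\ge mP(E)-1$. ∎

**Lemma 5.** *If $c=c(m,k,q)$ is small enough and $T$ is large, there is a block of steps in $[T/2,T]$ on which the expected fraction of hits is at most $12k/m$. The block and the threshold for $T$ do not depend on the tracker.*

*Proof.* Define
$$\ell=\lceil m\varepsilon T\rceil/T,\qquad\rho=\big\lfloor(\kappa/\ell)^{1/(2k-1)}\big\rfloor,\qquad d_i=\ell\rho^{2i+1}\quad(0\le i<k).$$
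Then $\varepsilon T\to\infty$, $\rho\to\infty$ and $d_{k-1}\le\kappa$. Take a block of $\ell\rho^{2k-2}T\le\kappa T/\rho$ steps in $[T/2,T]$. For each $i<k$, partition it into *$i$-windows* of $\ell\rho^{2i}T$ steps. These partitions are nested. We call the $0$-windows *cells*.

Consider the observations stored after step $n$.

* There is a *$0$-break* at $n$ if none of them is within $d_0/m$ of $Q_n$.
* For $1\le i<k$, there is an *$i$-break* at $n$ if none of them has distance from $Q_n$ in $(d_{i-1},d_i]$.

These $k$ regions are disjoint, and there are only $k$ registers. So if there is no break, exactly one stored observation is within $d_0$ of $Q_n$.

Call a step *$i$-exposed* if an $i$-break has occurred at or before it in its cell, and *unexposed* if this holds for no $i$. We bound three kinds of hits.

*Unexposed hits.* Consider a cell with no break at its first step, and let $y$ be the stored observation then within $d_0/m$ of the quantile. Throughout the cell, $|y-Q_n|\le d_0/m+\ell\le d_0/4$. Hence $I=[y-d_0/2,\,y+d_0/2]$ lies within $d_0$ of $Q_n$ and inside the support of $Y_n$. It also contains every point within $d_0/m$ of $Q_n$.

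At an unexposed step at which $y$ is still stored, a hit requires $|y-Q_n|\le\varepsilon$. This holds for at most $2\varepsilon T+1\le3\ell T/m$ steps.

Now suppose that step $n-1$ is unexposed and that $y$ is discarded at step $n$ of the same cell. Since $y$ was the only stored point in $I$, a $0$-break occurs unless $|Y_n-Q_n|\le d_0/m$. The decision to discard depends only on the past and on the gap between stored points that contains $Y_n$. Given these, $Y_n$ is uniform on the part of that gap inside its support. Any gap that meets $I$ contains half of $I$. So the conditional probability of avoiding a break is at most
$$\frac{2d_0/m}{d_0/2}=\frac4m.$$
The point $y$ is discarded only once, and all steps of the cell from a break onward are exposed. The expected fraction of unexposed hits is therefore at most $7/m$.

*$0$-exposed hits.* Fix a cell, and let $n_1$ be its first $0$-break. For the later steps of the cell, let $\varphi_n$ be the trapezoid that equals $1$ within $d_0/(2m)$ of $Q_{n_1}$ and $0$ beyond distance $d_0/m$. Let $\varphi_n=0$ at all steps up to $n_1$. Only steps up to the one under consideration matter in Lemma 4, so here and below we stop the process at the end of the window.

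The trapezoid vanishes at every observation stored after step $n_1$, so the agreement condition holds. Moreover,
$$|\varphi_n'|\le\frac{2m}{d_0},\qquad\sum_n\int(\varphi_n')^2\le\frac{4mT}\rho. \tag{11}$$
These bounds imply Eq. (10) for small $c$ and large $T$. Indeed, $\theta_*/d_0\to0$, and
$$\frac{\varepsilon^2T}{\rho}\le C(m,k,q)\,\varepsilon^{2+1/(2k-1)}\,T=C(m,k,q)\,c^{(4k-1)/(2k-1)}.$$
Step $n_1$ is not a hit. Every later hit in the cell has $\varphi_n(\widehat Q_n)=1$, since $\ell+\varepsilon\le d_0/(2m)$. By Lemma 4, the expected fraction of $0$-exposed hits is at most $2/m$.

*$i$-exposed hits, $i\ge1$.* Put $d=d_{i-1}$, so that $d_i=\rho^2d$. Fix an $i$-window, which has $\rho dT$ steps. Let $n_1$ be its first $i$-break, and let $n_{j+1}$ be its first $i$-break at or after step $n_j+4dT$. Call these steps *marks*. There are at most $\rho$ of them.

Let $\chi$ be the trapezoid that equals $1$ within $d_i/4$ of the quantile at the start of the window, and $0$ beyond distance $d_i/2$. Define
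$$S_j(x)=\begin{cases}(j-1)/\rho,&x\le Q_{n_j}+d,\\ j/\rho,&x\ge Q_{n_j}+2d,\end{cases}$$
with linear interpolation in between, and let $S_0=0$. Put $\varphi_n=\chi S_j$, where $j$ is the number of marks strictly before $n$. The sloping part of $S_j$ lies where $\chi=1$, so $\varphi_n$ is piecewise linear.

We check the agreement condition at a mark $n_j$. An observation stored after this step is either farther than $d_i$ from $Q_{n_j}$ or within $d$ of it. In the first case $\chi$ vanishes there. In the second case $S_j=(j-1)/\rho$ there. If $j\ge2$, the observation is also at least $Q_{n_j}-d\ge Q_{n_{j-1}}+3d$, so $S_{j-1}$ has the same value. If $j=1$, both values are zero.

The slopes are at most $\max\{1/(\rho d),\,4/d_i\}$, and
$$\int(\varphi_n')^2\le\frac1{\rho^2d}+\frac8{d_i}=\frac9{d_i}.$$
The sum over the window is at most $9T/\rho$. So Eq. (11) holds again, and Lemma 4 applies.

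A hit preceded by at least $\rho/m+1$ marks has $\varphi_n(\widehat Q_n)\ge1/m$. Such hits have expected fraction at most $2/m$. Every $i$-exposed step occurs less than $(4d+\ell)T\le5dT$ steps after a mark. Hence at most
$$(\rho/m+2)\,5dT\le10\rho dT/m$$
of the $i$-exposed steps are preceded by fewer marks. The expected fraction of $i$-exposed hits is thus at most $12/m$.

In total, the expected fraction of hits is at most $\big(7+2+12(k-1)\big)/m\le12k/m$. ∎

### A.4 From registers to comparisons

Let $\psi_\omega(y)=\exp(e^{\omega y})$. For every $\omega>0$, the stream $X_n=\psi_\omega(Y_n)$ is admissible.

**Lemma 6.** *Let $\varepsilon<\kappa$. For every deterministic tracker with $k$ registers, there is a comparison tracker with $k$ registers such that, for each $n\le T$,*
$$\limsup_{\omega\to\infty}P\big(\text{the first has rank error at most }\varepsilon\text{ at step }n\text{ of }X\big)\le P\big(\text{the second hits at step }n\text{ of }Y\big).$$

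*Proof.* Fix distinct positive values $y_1,\dots,y_T$. We evaluate rational functions in $\mathbb R(x_1,\dots,x_T)$ at $x_i=\psi_\omega(y_i)$ and let $\omega\to\infty$.

The ratio of two distinct monomials tends to $0$ or $\infty$. So each nonzero $f$ is asymptotic to a nonzero constant times $\prod_ix_i^{\nu_i}$, for a unique $\nu=\nu(f)\in\mathbb Z^T$. If $\nu\ne0$, the *leading index* of $f$ is the $i$ with the largest $y_i$ among those with $\nu_i\neq0$. We call $f$ *large* if this $\nu_i$ is positive and *small* if it is negative. The *type* of $f$ consists of its eventual sign and, if $\nu\ne0$, its leading index and whether it is large or small.

For large $\omega$ the tracker follows one fixed path through its trees, so its registers are fixed rational functions. Let $\mathbb F_n$ be the field that they generate over $\mathbb R$ after step $n$. Then $\mathbb F_0=\mathbb R$ and $\mathbb F_n\subseteq\mathbb F_{n-1}(x_n)$. Let $\mathcal S_n$ be the set of leading indices of elements of $\mathbb F_n$.

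We claim that $|\mathcal S_n|\le k$. Elements with distinct leading indices have linearly independent vectors $\nu$. Distinct monomials in these elements therefore have different orders of growth, so the elements are algebraically independent. Since $\mathbb F_n$ has transcendence degree at most $k$, the claim follows.

Next, the types on $\mathbb F_{n-1}(x_n)$ are determined by the types on $\mathbb F_{n-1}$ and the comparisons of $y_n$ with $y_i$ for $i\in\mathcal S_{n-1}$. To see this, let $b\in\mathbb F_{n-1}$ be nonzero and let $j\ne0$.

* If $b$ has a leading index $i$ with $y_i>y_n$, then $bx_n^j$ has the type of $b$.
* Otherwise $bx_n^j$ has the sign of $b$, has leading index $n$, and is large exactly when $j>0$.

Applied to ratios of terms, this rule identifies the dominant term of any nonzero polynomial in $x_n$ over $\mathbb F_{n-1}$. Hence it determines the type of any quotient of such polynomials. In particular, it determines every sign test at step $n$ and the set $\mathcal S_n$, and it shows that $\mathcal S_n\subseteq\mathcal S_{n-1}\cup\{n\}$.

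A comparison tracker can therefore follow this path by storing $\{y_i:i\in\mathcal S_n\}$. If $\widehat Q_n\in\mathbb F_n$ is positive and large, with leading index $i$, let it report $y_i$. In this case $\psi_\omega^{-1}(\widehat Q_n)=\omega^{-1}\log\log\widehat Q_n\to y_i$, so the rank of $\widehat Q_n$ tends to the rank of $y_i$ in the stream $Y$. In every other case $\widehat Q_n$ is bounded above, so its rank is eventually $0$ and its rank error exceeds $\varepsilon$.

The $Y_i$ are almost surely distinct and positive. The reverse Fatou lemma completes the proof. ∎

Now take $m>12k/(1-\alpha)$. Apply Lemmas 5 and 6 for each value of the seed, and use the reverse Fatou lemma once more. For every tracker with $k$ registers, there are $\omega$ and $n\in[T/2,T]$ for which the rank error is at most $\varepsilon$ with probability less than $1-\alpha$. Thus
$$R_k(T)\ge c\,T^{-(2k-1)/(4k-1)}. \tag{12}$$

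### A.5 Unrestricted memory

The remaining bound follows from the usual testing argument. Let $b:\mathbb R\to[0,1]$ be smooth and supported in $[-1,1]$, with $b(0)=1$. Fix an integer $m$ and $0<c\le1/m$. Put $r=T^{1/(2\beta+1)}$ and $\theta=cr^{-\beta}$.

For $i=0,\dots,m$, let $P_i$ be the law of a normal stream with variance one and mean $i\theta\,b(r(\tau-1))$ at time $\tau=n/T$. The first $\beta$ derivatives of these means are bounded by a constant depending only on $b$ and $\beta$. The streams are therefore admissible for $L\ge L_0(q,\beta)$.

For the first $T$ observations, the divergence of $P_i$ from $P_0$ is at most $(m\theta)^2T/r=m^2c^2$. At step $T$ the quantiles are $\theta$ apart. For a small $c'=c'(q)$ and large $T$, the events
$$E_i=\{\text{the rank error at step }T\text{ for stream }i\text{ is at most }c'\theta\},\qquad i=1,\dots,m,$$
are therefore disjoint. One of them has $P_0(E_i)\le1/m$, and Pinsker's inequality gives $P_i(E_i)\le1/m+mc$. This is below $1-\alpha$ if we choose first $m$ large and then $c$ small.

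So no estimator, whatever its memory, has a rate better than $T^{-\beta/(2\beta+1)}$. Together with Eq. (12), this proves the lower bound. The algorithm of Section 4 attains this rate with $\lfloor\beta/2\rfloor+1$ registers, which proves the last statement of Theorem 1. ∎
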